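# A Short Proof of the Error Bounds for Piecewise-Constant Parameters Identification with a Resetting Integral Filter

Claude

*Autonomous unpublished manuscript*

*Abstract*—The estimator of Glushchenko, Petrov and Lastochkin for a noise-free linear regression with a scalar regressor and piecewise-constant parameters is considered. Its three stability theorems are derived from one inequality, which is obtained by a single integration and holds across parameter jumps and filter resets. Over every excited filter window, the error is bounded by a decaying exponential plus the oscillation of the parameters in that window. If the regressor is finitely exciting after the last reset and no jump follows that reset, the error converges to zero exponentially. Under the original assumptions, the rates are common to a finite family of regressors of different amplitudes. The proof uses no Lyapunov function and none of the auxiliary propositions of the original analysis.

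## I. INTRODUCTION

Much work on the identification of a linear regression equation (LRE) seeks exponential convergence without persistent excitation. Dynamic regressor extension and mixing (DREM) [2] reduces a vector LRE to one with a scalar regressor. Integral filtering, as in I-DREM [3], then stores the excitation received over a finite interval. The filter also stores outdated data when the parameters jump, and resetting was used in [4] to discard them.

Glushchenko, Petrov and Lastochkin [1] combined periodic resetting with the excitation normalization of [5]. Their main result, Theorems 1–3 of [1], bounds the error in three situations: a jump before the last reset, a jump after it, and no jump. The analysis rests on seven propositions, three of them imported from [5]. It then treats each situation with a quadratic Lyapunov function, splitting the filter integrals at a jump and absorbing the cross term by Young's inequality. Later papers analyze other estimators, for smoothly varying parameters [6], with detection of the jumps [7], or with hybrid updates [8]. They do not reprove the theorems of [1].

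The closest precedent for the present argument concerns constant parameters. In that case the scalar error equation is solved by an integrating factor [2], and the estimate is a convex combination of its initial value and the true parameter. Finite-time DREM estimators are built on this identity; see [9] and [10, (9)–(10)]. It is also observed qualitatively in [1] and [4] that an integral filter mixes the past values of the parameters. Neither idea is new here.

The simplification comes from combining the two. The mixture produced by the filter has nonnegative weights, so it lies in every ball that contains the mixed values. Such a ball is centered at the value of the parameters at the *final* time of the interval under study. This center is a constant, so no discontinuous signal is differentiated and the position of the jumps does not matter. The resulting inequality, Proposition 1, covers all three situations.

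Section II gives the definitions and Section III states the problem. Section IV describes the estimator and proves the inequality. Section V deduces the theorems of [1], and Section VI evaluates the bounds on an example.

## II. PRELIMINARIES

The Euclidean norm is denoted by $\|\cdot\|$, and $h$ is the unit step with $h(0)=1$. The excitation interval is $[t_r^+;t_e]$, where $0\le t_r^+<t_e$. The terminology follows [1].

**Definition 1:** *A scalar regressor $\omega\in L_\infty$ is finitely exciting ($\omega\in$ FE) over $[p;q]$ if $\int_p^q\omega^2d\tau\ge\alpha$ for some level $\alpha>0$.*

The stability notions refer to the inequality

$$\|x(t)\|\le\rho\, e^{-\kappa(t-s)}\|x(s)\|+R, \tag{1}$$

where $\rho,\kappa>0$ and $R\ge0$ do not depend on the initial condition.

**Definition 2:** *The signal $x$ is interval bounded ($x\in$ IB) over $[s;b]$ if (1) holds for all $t\in[s;b]$. It is interval exponentially bounded ($x\in$ IEB) if this is true with $R=0$.*

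**Definition 3:** *The signal $x$ is exponentially ultimately bounded ($x\in$ EUB) from the instant $s\in[0;t_e]$ if (1) holds for all $t\ge t_e$. It is globally exponentially stable ($x\in$ GES) from $s$ if this is true with $R=0$.*

In [1], EUB and GES are defined with $s=0$ and proved with $s=t_e$. Both choices are covered below.

## III. PROBLEM STATEMENT

For $t\ge0$, the measured signals $y\in R^n$ and $\omega\in R$, with $\omega\in L_\infty$, satisfy

$$y(t)=\omega(t)\Theta(t),\qquad \Theta(t)=\Theta_0+\sum_i\theta_i h(t-t_i),\qquad t_r^+\le t_i<t_e, \tag{2}$$

where $\Theta$ is unknown and bounded. Its oscillation over $[p;q]$ is

$$D(p,q)=\sup_{\tau,\tau'\in[p;q]}\|\Theta(\tau)-\Theta(\tau')\|. \tag{3}$$

In particular, $D(p,q)=0$ if $(p;q]$ contains no jump.

Let $\hat\Theta$ be the estimate of [1], and let $\tilde\Theta=\hat\Theta-\Theta$. The task is to show that $\tilde\Theta\in$ IB over the excited filter windows and $\tilde\Theta\in$ EUB after $t_e$. When the filter holds data from only one value of $\Theta$, these properties are to be strengthened to IEB and GES.

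## IV. MAIN RESULT

The estimator is that of [1], written in shorter notation.

### A. Excitation Normalization

Let $\mu=10^{\eta_{\min}}>0$ be the normalization threshold. The multiplier in [1, (6)–(7)] equals $f(\omega)=\operatorname{sgn}(\omega)/\max\{\mu,|\omega|\}$. It turns (2) into

$$Y=f(\omega)y=\varphi\Theta,\qquad \varphi=\frac{|\omega|}{\max\{\mu,|\omega|\}}. \tag{4}$$

Thus $\varphi$ vanishes exactly where $\omega$ does, and $\varphi=1$ wherever $|\omega|\ge\mu$.

### B. Filtration with Resetting

Let $T>0$ and $0<T^+<t_e$. The reset instants $0=a_0<a_1<\dots<a_N=T^+$ are the multiples of $T$ below $T^+$, followed by $T^+$ itself. The intervals $[a_k;a_{k+1}]$ are called windows, and $a(t)$ denotes the last reset instant not later than $t$. The filter and the estimation law are

$$\Omega(t)=\int_{a(t)}^t w\varphi^2\,d\tau,\qquad \Upsilon(t)=\int_{a(t)}^t w\varphi Y\,d\tau=\int_{a(t)}^t w\varphi^2\Theta\,d\tau, \tag{5}$$

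$$\dot{\hat\Theta}=-\gamma\Omega\,(\Omega\hat\Theta-\Upsilon),\qquad\gamma>0. \tag{6}$$

The weight is printed in [1, (12)] as $w(\tau)=e^{-\sigma\tau}$, $\sigma>0$, while the estimates [1, (13), (20)] use the *restarted* weight $w(\tau)=e^{-\sigma(\tau-a(\tau))}$. Either may be taken unless stated otherwise. Equation (6) is linear with piecewise-continuous coefficients, so $\hat\Theta$ exists for all $t\ge0$ and is continuous and piecewise $C^1$.

**Proposition 1.** *For every regressor $\omega$ and all $0\le s\le t$, the system (2), (4)–(6) satisfies*

$$\|\tilde\Theta(t)\|\le\exp\left(-\gamma\int_s^t\Omega^2d\tau\right)\|\tilde\Theta(s)\|+D(a(s),t). \tag{7}$$

*Proof.*

Fix $s$ and $t$, and put $c=\Theta(t)$ and $r=D(a(s),t)$. For $u\in[s;t]$, the interval $[a(u);u]$ lies in $[a(s);t]$. Since $w\varphi^2\ge0$,

$$\|\Theta(s)-c\|\le r,\qquad \|\Upsilon(u)-\Omega(u)c\|=\left\|\int_{a(u)}^u w\varphi^2(\Theta-c)\,d\tau\right\|\le r\,\Omega(u). \tag{8}$$

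Let $G(u)=\exp\left(\gamma\int_s^u\Omega^2d\tau\right)$. By (6) and (8), away from the reset instants,

$$\left\|\frac{d}{du}\left[G\,(\hat\Theta-c)\right]\right\|=\gamma G\Omega\,\|\Upsilon-\Omega c\|\le r\gamma G\Omega^2=r\dot G. \tag{9}$$

Integration over $[s;t]$ and the first inequality of (8) give

$$G(t)\|\tilde\Theta(t)\|\le\|\hat\Theta(s)-c\|+r\,(G(t)-1)\le\|\tilde\Theta(s)\|+r\,G(t).$$

Division by $G(t)$ yields (7). ∎

## V. STABILITY ANALYSIS

It remains to bound the integral in (7) from below. This only requires that $\Omega$ does not decrease between resets.

**Theorem 1.** *The system (2), (4)–(6) has the following properties.*

*1) Let $s\in(a_k;a_{k+1})$ and $\omega\in$ FE over $[a_k;s]$. Then $\Omega(s)>0$ and, for all $t\in[s;a_{k+1}]$,*

$$\|\tilde\Theta(t)\|\le e^{-\gamma\Omega^2(s)(t-s)}\|\tilde\Theta(s)\|+D(a_k,t). \tag{10}$$

*Hence $\tilde\Theta\in$ IB over $[s;a_{k+1}]$, and $\tilde\Theta\in$ IEB there if $(a_k;a_{k+1}]$ contains no jump.*

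*2) Let $\omega\in$ FE over $[T^+;t_e]$. Then $\Omega(t_e)>0$ and, for all $0\le s\le t_e\le t$,*

$$\|\tilde\Theta(t)\|\le e^{-\gamma\Omega^2(t_e)(t-t_e)}\|\tilde\Theta(s)\|+D(a(s),t_e). \tag{11}$$

*Hence $\tilde\Theta\in$ EUB from $s$, and $\tilde\Theta\in$ GES from $s$ if no jump occurs after $a(s)$.*

*3) For every regressor and all $t\ge0$, $\|\tilde\Theta(t)\|\le\|\tilde\Theta(0)\|+D(0,t_e)$.*

*See Appendix A for the proof.*

The theorems of [1] concern several regressors $\omega_j$, each used in its own copy of (2), (4)–(6). As minima over $j$ are taken there, the family is understood to be finite. The hypotheses are as follows.

**Assumption 1.** *For each $j$ there is $T_j\in(t_r^+;t_e]$ such that $|\omega_j|>\mu$ on $[t_r^+;T_j)$ and $|\omega_j|\le\mu$ on $[T_j;t_e]$.*

**Assumption 2.** *For each $j$ and each $t\in[t_r^+;t_e)$, $\omega_j\in$ FE over some interval $[t;t+T_s]\subset[t_r^+;t_e]$.*

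**Assumption 3.** *$T^+\le\min_jT_j$.*

**Theorem 2** (Theorems 1–3 of [1], with the uniformity stated in Remark 2 there). *Let Assumptions 1–3 hold. In every window contained in $[t_r^+;T^+]$, choose any $s_k\in(a_k;a_{k+1})$. Then, for these windows and each $\omega_j$:*

*1) If a jump occurs in $[a_k;a_{k+1}]$ and $\Theta$ is constant over the next window, then $\tilde\Theta\in$ IB over $[s_k;a_{k+1}]$ and $\tilde\Theta\in$ IEB over $[s_{k+1};a_{k+2}]$.*

*2) If the jumps lie in $[T^+;t_e]$, then $\tilde\Theta\in$ IEB over every $[s_k;a_{k+1}]$, and $\tilde\Theta\in$ EUB from every $s\in[0;t_e]$. The endpoint $T^+$ is omitted if a jump occurs exactly there, as in [1, (B2)].*

*3) If there are no jumps, then $\tilde\Theta\in$ IEB over every $[s_k;a_{k+1}]$, and $\tilde\Theta\in$ GES from every $s\in[0;t_e]$.*

*The constants $\rho,\kappa,R$ can be chosen independently of $j$. The rates over the windows and after $t_e$ are, respectively,*

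$$\kappa_k=\gamma\left(\int_{a_k}^{s_k}w\,d\tau\right)^2,\qquad \kappa_e=\gamma\min_j\Omega_j^2(t_e). \tag{12}$$

*See Appendix B for the proof.*

The instants $\overline T_{0k}$ of [1] are one admissible choice of $s_k$. They are defined by $\Omega(\overline T_{0k})=e^{-\sigma T}\Delta_k$ with $0<\Delta_k\le T$. With the restarted weight, $\Omega$ grows over a window of length $T$ from $0$ to $(1-e^{-\sigma T})/\sigma>Te^{-\sigma T}$, so these instants are interior.

Theorem 1 also gives the two corollaries of [1], without Assumptions 1 and 3.

**Corollary 1.** *If $\omega\in$ FE over a window and $\Theta$ is constant over it, then $\tilde\Theta\in$ IEB over a final subinterval of that window.*

**Corollary 2.** *If $\omega\in$ FE over $[T^+;t_e]$ and no jump occurs after $T^+$, then $\tilde\Theta\in$ GES from every $s\in[T^+;t_e]$.*

For the first, continuity of the integral gives $\omega\in$ FE over $[a_k;s]$ for some $s<a_{k+1}$. For the second, $a(s)=T^+$. Corollary 2 cannot hold in general with $s=0$: if $\tilde\Theta(0)=0$ and the only jump is at $a_1<T^+$, the error is nonzero at all later times.

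**Remark 1.** *Nothing is lost in the constants. When the filter has seen a single jump, [1, (A11), (B9)] give explicit rates and residuals. Appendix C shows that the proof of Proposition 1 gives a residual no larger, with at least twice the rate, for any valid lower bound on $\Omega$ used in those formulas. This comparison is not needed for Theorems 1 and 2.*

## VI. NUMERICAL EXAMPLE

The bounds are evaluated for the noise-free experiment of [1]; no new simulation is involved. The data are $\mu=0.1$, $T=0.5$, $T^+=3$, $\sigma=5$ and $\gamma=10^6$, with the restarted weight. The parameter jumps by $0.5,\ 0.5,\ -0.5,\ 0.5,\ -0.5$ at the instants $0.25,\ 1.05,\ 1.45,\ 2.25,\ 2.75$. The regressors are $\omega_j=10^{j-1}te^{-t}$, $j=1,2,3$.

All three regressors are positive for $t>0$, so Theorem 1 applies to every window and to any $t_e>3$. Table I lists the residuals. Its zero entries correspond to the IEB and GES entries of [1, Table I], and the others to the IB entries.

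TABLE I. RESIDUAL TERM OF THE ERROR BOUND

| Time interval | $D(a(t),t)$ | Time interval | $D(a(t),t)$ |
|---|---|---|---|
| $[0;0.25)$ | 0 | $[2.25;2.5)$ | 0.5 |
| $[0.25;0.5)$ | 0.5 | $[2.5;2.75)$ | 0 |
| $[0.5;1.05)$ | 0 | $[2.75;3)$ | 0.5 |
| $[1.05;1.5)$ | 0.5 | $t\ge3$ | 0 |
| $[1.5;2.25)$ | 0 | | |

On $[0.5;3]$, all $\varphi_j$ equal one, and $s_k=a_k+0.1$ gives the common rate $\kappa_k\approx6.19\cdot10^3$. Over the window $[2;2.5]$, the residual in (10) is at most $0.5$, whereas the residual in [1, (A11)] exceeds $21$.

## VII. CONCLUSION

The stability theorems of [1] follow from inequality (7) and the monotonicity of $\Omega$ between resets. Boundedness of the error comes from the nonnegative weights of the filter alone. Finite excitation makes the rate positive, and under Assumptions 1 and 3 the normalization makes the window rates independent of the regressor. As in those theorems, measurement noise has not been considered.

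## APPENDIX

### A. Proof of Theorem 1

The integrand $w\varphi^2$ is nonnegative and vanishes exactly where $\omega$ does. Hence $\Omega$ is nondecreasing on each $[a_k;a_{k+1})$ and on $[T^+;\infty)$. Moreover, $\Omega(u)>0$ exactly when $\omega\in$ FE over $[a(u);u]$.

In part 1, $\int_s^t\Omega^2d\tau\ge\Omega^2(s)(t-s)$, so (7) gives (10). This implies (1) with $\rho=1$ and $R=D(a_k,a_{k+1})$.

In part 2, $\int_s^t\Omega^2d\tau\ge\Omega^2(t_e)(t-t_e)$. Also $D(a(s),t)=D(a(s),t_e)$, because $\Theta$ is constant from $t_e$ on. So (7) gives (11), which is (1) with $\kappa=\gamma\Omega^2(t_e)$ and $\rho=e^{\kappa(t_e-s)}$.

Part 3 follows from (7) with $s=0$. ∎

### B. Proof of Theorem 2

By Assumptions 1 and 3, $\varphi_j=1$ on $[t_r^+;T^+)$. Therefore $\Omega_j(s_k)=\int_{a_k}^{s_k}w\,d\tau>0$. Assumption 2 at $t=\max\{t_r^+,T^+\}$ gives $\omega_j\in$ FE over $[T^+;t_e]$.

Thus (10) and (11) hold for all $j$ with the positive rates (12), and their residuals do not involve $j$. This proves every IB and EUB claim. In each IEB or GES claim, $\Theta$ is constant over the interval that defines the residual, so the residual is zero. ∎

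### C. Comparison of the Constants

Let the weight be restarted. Consider either (10) with exactly one jump in $(a_k;a_{k+1}]$, located at $t_i<a_{k+1}$, or (11) with $s=t_e$ and exactly one jump $t_i>T^+$. In both cases the residual can be replaced by

$$r=\min\left\{1,\frac{\Omega(t_i)}{\Omega(s)}\right\}\|\theta_i\|. \tag{13}$$

If $t_i>s$, the minimum equals one and there is nothing to prove. If $t_i\le s$, then $\Theta(s)=c$, and $\Upsilon(u)-\Omega(u)c=-\Omega(t_i)\theta_i$ for $u\in[s;t)$. Since $\Omega(u)\ge\Omega(s)$, inequalities (8) hold on $[s;t)$ with the value (13). The proof of Proposition 1 uses nothing else about $r$.

The residuals in [1, (A11)] and [1, (B9)] are

$$\frac{T\,\Omega(t_i)}{\Omega^2(s)}\|\theta_i\|\qquad\text{and}\qquad\frac{\Omega(t_i)}{\sigma L^2}\|\theta_i\|,$$

where $L$ is a positive lower bound on $\Omega(t_e)$. Neither is smaller than (13), because $\Omega(s)\le T$ in a window and $L\le\Omega(t_e)\le1/\sigma$. The rates there are $\gamma\Omega^2(s)/2$ and $\gamma L^2/2$, against $\gamma\Omega^2(s)$ and $\gamma\Omega^2(t_e)$ here. The jump-free bounds [1, (A13), (B2), (C2)] follow directly from (10) and (11).

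Finally, let $\alpha$ be the excitation level of $\omega$ over $[T^+;t_e]$, and let $|\omega|\le M$ there. By (4) and (5), one may take

$$L=\frac{\alpha\,e^{-\sigma(t_e-T^+)}}{\max\{\mu,M\}^2}.$$

For $M\le\mu$, this is the value in [1, (26)]. For $M>\mu$, the denominator $\mu^2$ used there is not valid in general, since $\alpha$ can be arbitrarily large while $\Omega\le1/\sigma$.
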